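\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Scheduling Matches by Elo Ratings:\\ The Sharp High-Probability Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elo ratings are cheap to update, which makes them attractive for deciding which of $n$ players should compete next. Yan et al.\ (2022) gave a scheduler driven by Elo updates, with a stated regret of $O(n\sqrt T\log T)$ with probability $1-10/T$. Their bound needs a gap condition and an eigenvalue condition, and it is exponential in the range of the ratings. We give a scheduler driven by Elo updates whose regret at the same confidence is at most $(2+o(1))\sqrt{(n-1)T\log T}$. It needs neither condition, and the range enters only a lower-order term, linearly. We also prove that no scheduler of any kind can guarantee less than $(2-o(1))(1-1/n)\sqrt{nT\log T}$. The minimax regret is therefore determined up to the factor $\sqrt{n/(n-1)}$, and its leading constant for many players is exactly $2$. The scheduler uses $O(n)$ memory and, over long horizons, $O(\log n)$ amortized time per round. We extend the analysis to intransitive and time-varying games that have a Condorcet winner.
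\end{abstract}

\section{Introduction}

This paper studies how to schedule games among $n$ players so that play concentrates quickly on the strongest one. Strength is commonly measured by the Elo rating \cite{elo}, which is updated after each game by a stochastic gradient step. When games are costly, one would like these ratings also to choose the next pair, with no loss of statistical efficiency.

Yan et al.\ \cite{yan} posed this task as a dueling bandit problem and proposed MaxIn-Elo. Their Theorem~1 bounds its regret over $T$ rounds with probability $1-10/T$, and they summarize the bound as $O(n\sqrt T\log T)$. The method takes $O(n^2)$ memory and $O(n^2)$ time per round.

Two issues remain. Firstly, that theorem is restrictive. It assumes an eigenvalue bound on the pairs that the algorithm itself selects, and a gap between the two best players that grows with $T$. Its bound is also exponential in the range $\Delta_{\max}$ of the true ratings. Secondly, the best achievable regret is not known precisely, even for methods that do not use ratings. Reductions to adversarial bandits give $O((1+\Delta_{\max})\sqrt{nT\log T})$, but to our knowledge the optimal constant has not been identified.

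We address both issues with a new scheduler, Ceil-Elo. After a screening phase, it keeps a \emph{ceiling} above all ratings. A player is drawn with probability inversely proportional to its distance from the ceiling, and its Elo step size is proportional to that distance. There is no design matrix and no exploration bonus. The main observation is that Elo already contains the right bonus: the predicted score, which Elo subtracts from each outcome, pushes an underrated player upward by just enough to pay for the variance of its updates.

We make three contributions. Firstly, we prove a high-probability regret bound for Ceil-Elo with leading term $2\sqrt{(n-1)T\log(1/\delta)}$, for arbitrary true ratings. Under a gap condition much weaker than that of \cite{yan}, the regret is logarithmic. Secondly, we prove a lower bound for all schedulers, which shows that the constant $2$ cannot be improved. Thirdly, we give a regret guarantee for Elo updates in intransitive and time-varying games.

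\section{Related Work}

Dueling bandits were introduced in \cite{yj,yue}, and most of that literature measures regret in winning probabilities. Komiyama et al.\ \cite{rmed} obtain asymptotically optimal logarithmic regret on a fixed instance. Saha and Gaillard \cite{sg} obtain $O(\sqrt{nT})$ regret together with an order-optimal gap-dependent bound. These results hold in expectation. High-probability bounds of order $\sqrt{nT\log(n/\delta)}$ follow from \emph{sparring}, in which two copies of an adversarial bandit algorithm play each other \cite{dudik,auer,neu}. Converting such bounds to rating regret costs a factor of order $1+\Delta_{\max}$. For ordinary bandits, high-probability lower bounds of order $\sqrt{nT\log(1/\delta)}$ are known, without matching constants \cite{gl,ls}.

Rating regret is studied for contextual dueling bandits by Saha \cite{saha}. In our setting her MaxInP algorithm gives $\tilde O(n\sqrt T)$, and her stagewise algorithm gives $\tilde O(\sqrt{nT})$. Both use maximum likelihood, and both bounds scale with the inverse slope of the sigmoid. Recent work weakens this dependence for general function classes \cite{by,zhang}. The convergence of Elo under a fixed schedule is analyzed in \cite{oz,ct}.

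We borrow several ideas. Our sampling rule is inverse gap weighting \cite{al,fr}. Drawing both players from one distribution appears in \cite{rex,sg}. Our potential function comes from log-barrier mirror descent \cite{wl}, and the multiplicative form of our update resembles LB-Prod \cite{zm}. Cancelling variance by a term inversely proportional to the sampling probability is the idea behind EXP3.P \cite{auer}, and Lee et al.\ \cite{lee} obtain such a term from increasing learning rates. The screening phase is standard sequential elimination \cite{yue,fal}, and the lower bound is a change of measure in the style of \cite{lr}. What is new is that the Elo prediction supplies the cancelling term, and that the resulting upper bound meets the lower bound in its leading constant.

\section{Methodology}

\subsection{Background}

We use the model of \cite{yan}. There are $n\ge2$ players with unknown true ratings $r^*\in\mathbb R^n$, and $x^*$ is a player with the highest rating. Player $x$ beats player $y$ with probability $p_{xy}=\sigma(r^*_x-r^*_y)$, where $\sigma(s)=1/(1+e^{-s})$. In round $t\in[T]$ the scheduler chooses $(x_t,y_t)\in[n]\times[n]$, possibly with $x_t=y_t$. It then observes a fresh outcome $o_t\sim\mathrm{Bern}(p_{x_ty_t})$. With $\Delta_i=r^*_{x^*}-r^*_i$, the regret is
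\[
R(T)=\sum_{t=1}^T\tfrac12(\Delta_{x_t}+\Delta_{y_t}).
\]
Given current ratings $r$, an Elo update computes the residual $g=o_t-\sigma(r_{x_t}-r_{y_t})$. It adds a positive multiple of $g$ to $r_{x_t}$ and subtracts a positive multiple of $g$ from $r_{y_t}$.

\subsection{Ceil-Elo Algorithm}

Fix $\delta\in(0,1)$. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line. Our notation is as follows.
\begin{itemize}
\item $\Delta=\min_{i\ne x^*}\Delta_i$ and $\Delta_{\max}=\max_i\Delta_i$.
\item $\phi(s)=\sigma(s)-\frac12=\frac12\tanh(s/2)$. This function is odd and strictly increasing, and
\begin{equation}\label{eq:phi}
s-s^3/12\le4\phi(s)\le s\qquad(s\ge0).
\end{equation}
\item $\Lambda=\log(3/\delta)$ and $L=\log(8n/\delta)$. Note that $1\le\Lambda\le L$ and $\log L\ge1$.
\item $\epsilon=L\sqrt{n/T}$ and $K=\lceil\log_2(1/\epsilon)\rceil$: the accuracy and the number of epochs of screening.
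\item $\gamma\ge1$: a tuning parameter, equal to $\log L$ unless stated otherwise.
\item $\alpha=\sqrt{\Lambda/((n-1)T)}$, $\beta=\sqrt{n\gamma/T}$ and $\zeta=1/(10\sqrt\Lambda)$.
\item $\cS$: the candidate set. $\nu$: the ceiling.
\item $d_i=\nu-r_i$, $H=(\sum_{i\in\cS}1/d_i)^{-1}$ and $q_i=H/d_i$. These always refer to the current $r$ and $\nu$, and $q$ is a distribution on $\cS$.
\end{itemize}

\begin{algorithm}[t]
\caption{Ceil-Elo (play stops after $T$ games in total)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$, $T$, $\delta$, $\gamma$
\STATE Run the screening phase to obtain $\cS$
\STATE Set $r_i\leftarrow0$ for $i\in\cS$, and $\nu\leftarrow|\cS|\alpha$
\FOR{each remaining round}
\STATE Draw $x$ and $y$ independently from $q$, and observe the outcome $o$ of $(x,y)$
\IF{$x\ne y$}
\STATE $g\leftarrow o-\sigma(r_x-r_y)$
\STATE $r_x\leftarrow r_x+\beta d_xg$ and $r_y\leftarrow r_y-\beta d_yg$
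\ENDIF
\WHILE{$|H-\alpha|>\zeta\alpha$}
\STATE Move the ceiling: $\nu\leftarrow\nu+\frac12\zeta\alpha\,\mathrm{sign}(\alpha-H)$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Overview}
The \emph{screening phase} replaces the maximum likelihood warm-up of MaxIn-Elo. It starts from $\cS=[n]$ and runs epochs $k=1,\dots,K$. In epoch $k$, let $\omega_k=2^{-k}/20$, and let a \emph{series} consist of $M_k=\lceil(L+K-k)/\omega_k^2\rceil$ games between the same two players. The epoch has two steps.
\begin{enumerate}
\item[(i)] The first member of $\cS$ is named champion. Each other member in turn plays a series against the current champion. It takes over if it wins a fraction greater than $\frac12+\omega_k$.
\item[(ii)] Each member other than the final champion plays a series against that champion. It is removed from $\cS$ if it wins a fraction less than $\frac12-\omega_k$.
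\end{enumerate}

The \emph{rating phase} is lines 2--12 of Algorithm~\ref{alg}. Line 7 is a stochastic gradient step on the Elo loss with a diagonal step size. Higher-rated players take smaller steps, as is customary in chess. The expected update vanishes when the rating differences equal the true ones. The choice of pair depends only on the ratings and the ceiling.

We store the numbers $1/d_i$ in a binary tree of partial sums. With unit-cost arithmetic, a game then takes $O(\log n)$ time and a move of the ceiling takes $O(n)$ time. We will show that moves are rare. Table~\ref{tab} compares the methods.

\begin{table}[t]
\centering
\small
\caption{Rating regret with probability $1-10/T$, as $T\to\infty$ with $\Delta_{\max}$ bounded and $n\le T/\log^5T$. The first two rows follow \cite{saha,yan} and hide factors exponential in $\Delta_{\max}$.}
\label{tab}
\begin{tabular}{lcccc}
\hline
Algorithm & Regret & Time & Memory & Elo updates\\
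\hline
MaxInP & $\tilde O(n\sqrt T)$ & $O(nT^2+n^2T)$ & $O(nT)$ & no\\
MaxIn-Elo & $O(n\sqrt T\log T)$ & $O(n^2T)$ & $O(n^2)$ & yes\\
Sparring EXP3-IX & $O((1+\Delta_{\max})\sqrt{nT\log T})$ & $O(T\log n)$ & $O(n)$ & no\\
\textbf{Ceil-Elo} & $(2+o(1))\sqrt{(n-1)T\log T}$ & $O(T\log n)+\tilde O(n^2)$ & $O(n)$ & yes\\
\hline
Lower bound & $(2-o(1))(1-\frac1n)\sqrt{nT\log T}$ & & &\\
\hline
\end{tabular}
\end{table}

\subsection{Ceil-Elo for Intransitive Games}

The rating phase does not need the Elo model to be correct. Suppose that round $t$ uses winning probabilities $p^t_{xy}=1-p^t_{yx}$, which may depend on all earlier rounds. We call $x^*$ a \emph{Condorcet winner} if $p^t_{x^*y}\ge\frac12$ for all $y$ and $t$. Cycles among the other players are allowed. For such games we skip screening and take $\cS=[n]$ and $\gamma=\log T$.

\section{Regret Analysis}

We state four lemmas and then the main results. All proofs are in the Appendix. The first lemma says that screening leaves only nearly optimal players, at a lower-order cost.

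\begin{lemma}\label{lem:screen}
Suppose $\epsilon<1$. With probability at least $1-\delta/3$, the screening phase, run to completion, ends with $x^*\in\cS$ and $\Delta_i\le\epsilon$ for all $i\in\cS$, and its regret is at most
\[
C\log(T/\delta)\sum_i\Delta_i+C\min\Big\{\sqrt{nT},\ \log(T/\delta)\sum_{i\ne x^*}\frac1{\Delta_i}\Big\}.
\]
\end{lemma}

For the rating phase, we number its rounds from $1$ and let it run for a full $T$ rounds. This can only increase the regret. Put $a^t_{xy}=4p^t_{xy}-2$. Lemmas \ref{lem:pot}--\ref{lem:elo} use the following condition, which we verify in each application.

\begin{condition}\label{cond}
The set $\cS$ contains a fixed Condorcet winner $x^*$. For all $t$ and all $x,y\in\cS$ we have $|a^t_{xy}|\le e^\gamma\sqrt{n/T}$. Finally, $T\ge160^2\,n\gamma\Lambda^2(\Lambda+\gamma)$.
\end{condition}

Define a distribution $u$ on $\cS$, weighted distances $v_i$, and a potential $\Phi$ by
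\[
u_i=(1-e^{-\gamma})\mathbf 1\{i=x^*\}+\frac{e^{-\gamma}}{|\cS|},\qquad v_i=u_id_i,\qquad\Phi=\sum_{i\in\cS}h(v_i/\alpha),
\]
where $h(z)=z-1-\log z\ge0$. Let $\Phi_t$ be the potential at the start of round $t$, and let $N_t$ count the moves of the ceiling in rounds $1,\dots,t$. Using the values at the start of round $t$, set
\[
Y_t=\big(o_t-\sigma(r_{x_t}-r_{y_t})\big)(v_{x_t}-v_{y_t}),\qquad b_t=\sum_{j\in\cS}q_ja^t_{x^*j}\ge0.
\]
The next lemma holds for every sequence of outcomes.

\begin{lemma}\label{lem:pot}
The distances $d_i$ stay positive, the while loop always terminates, and $|H-\alpha|\le\zeta\alpha$ at the start of every round. For $0\le t\le T$,
\[
\frac2\alpha\sum_{s\le t}Y_s+\frac2\beta\Big(\Phi_{t+1}+\frac{\zeta^2}5N_t\Big)\le6\sqrt{nT\gamma}.
\]
\end{lemma}

Call a round \emph{regular} if $\max_iv_i\le\zeta$ at its start. Let $\E_t$ denote expectation given the rounds before $t$. The following lemma is the key step. The variance of $Y_t$ grows with $d_{x^*}$, but the Elo prediction cancels it, so $d_{x^*}$ does not appear in the bound.

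\begin{lemma}\label{lem:mgf}
Let $\lambda=2(1-3\zeta)$. If round $t$ is regular, then
\[
\log\E_te^{-\lambda Y_t}\le\psi_t:=\frac{\lambda\alpha}2\Big[(1+5\zeta)(n-1)\alpha+3\sqrt{n/T}-(1-\zeta)b_t\Big].
\]
\end{lemma}

Together, Lemmas \ref{lem:pot} and \ref{lem:mgf} bound both the regret and the potential. The bound on the potential in turn keeps every round regular.

\begin{lemma}\label{lem:elo}
With probability at least $1-2\delta/3$, we have $N_T\le Cn\Lambda(\Lambda+\gamma)$ and
\[
\sum_{t=1}^T\tfrac12\big(a^t_{x^*x_t}+a^t_{x^*y_t}\big)\le2\sqrt{(n-1)T\Lambda}+14\sqrt{nT\gamma}.
\]
\end{lemma}

We can now state the main theorem. Let $C_0=2\cdot160^2$.

\begin{theorem}\label{thm:main}
Let $T\ge C_0nL^4$, where $L=\log(8n/\delta)$. For every $r^*\in\mathbb R^n$, with probability at least $1-\delta$, Ceil-Elo satisfies
\[
R(T)\le2\sqrt{(n-1)T\log(1/\delta)}+C\sqrt{nT\log L}+C\log(T/\delta)\sum_i\Delta_i.
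\]
It uses $O(n)$ memory, and on the same event it runs in time $O(T\log n+n^2L^2)$. If moreover $\Delta>L\sqrt{n/T}$, then on that event
\[
R(T)\le C\log(T/\delta)\sum_{i\ne x^*}\Big(\Delta_i+\frac1{\Delta_i}\Big).
\]
\end{theorem}

Taking $\delta=10/T$ gives the setting of Theorem~1 of \cite{yan}. The leading term improves on the stated rate $n\sqrt T\log T$ by a factor $\sqrt{n\log T}$, and it does not depend on $\Delta_{\max}$. The gap condition of \cite{yan} implies $\Delta>1>L\sqrt{n/T}$, so under that condition our regret is logarithmic. The next result shows that the leading term is essentially the best possible.

\begin{theorem}\label{thm:lower}
Let $\Lambda_0=\log(1/\delta)\ge2$. For every scheduler, possibly randomized, there is an $r^*$ with $\Delta_{\max}\le2\sqrt{n\Lambda_0/T}$ on which, with probability greater than $\delta$,
\[
R(T)\ge2\Big(1-\frac1n-\frac1{\Lambda_0}\Big)\sqrt{nT}\,\Big(\sqrt{\Lambda_0}-\sqrt{\log(2\Lambda_0)}\Big).
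\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $B>0$. Let $R^*(n,T)$ be the infimum of the regret bounds that some scheduler guarantees with probability at least $1-10/T$ on every instance with $\Delta_{\max}\le B$. As $T\to\infty$, uniformly over $2\le n\le T/\log^5T$,
\[
1-\frac1n-o(1)\le\frac{R^*(n,T)}{2\sqrt{nT\log T}}\le\sqrt{1-\frac1n}+o(1).
\]
If also $n\to\infty$, then $R^*(n,T)=(2+o(1))\sqrt{nT\log T}$, and Ceil-Elo attains this value without knowing $B$.
\end{corollary}

Intransitive games have no true Elo ratings, so for them we measure regret in winning probabilities.

\begin{theorem}\label{thm:intr}
Let $T\ge C_0n\log^4(3T/\delta)$. In any possibly time-varying game with a Condorcet winner $x^*$, the rating phase with $\cS=[n]$ and $\gamma=\log T$ satisfies, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\tfrac12\big(p^t_{x^*x_t}+p^t_{x^*y_t}-1\big)\le\tfrac12\sqrt{(n-1)T\log(3/\delta)}+4\sqrt{nT\log T}.
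\]
\end{theorem}

Sparring also achieves this order. Theorem~\ref{thm:intr} shows that scalar Elo ratings suffice for it, even when they cannot represent the game.

\section{Discussions}

We have shown that, at high confidence and with many players, a scheduler driven by Elo updates matches the best possible scheduler, including the leading constant. The results are theoretical, and they concern a new scheduler rather than MaxIn-Elo itself.

Two limitations remain. Firstly, for fixed $n$ the upper and lower constants differ by the factor $\sqrt{n/(n-1)}$. This is about $1.005$ for $100$ players, but $\sqrt2$ for two. Secondly, we have not optimized the lower-order terms. At $\delta=10/T$ their relative size decays only like $\sqrt{\log\log T/\log T}$, and at constant $\delta$ our bound exceeds the optimal order $\sqrt{nT}$ by a factor of order $\sqrt{\log\log n}$. It would also be interesting to reach the constant $2$ without knowing $T$, or with one step size shared by all players.

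\appendix
\section{Theories and Proofs}

\subsection{Proofs of Lemmas}

The only outside results we need are the following standard inequalities; see, for example, \cite{ls}.

\begin{proposition}
(Ville.) A nonnegative supermartingale that starts at $1$ ever reaches $e^s$ with probability at most $e^{-s}$.

(Hoeffding.) Let $S_k$ be the partial sums of independent centered random variables, each supported in an interval of length $c$. For $N,z>0$,
\[
\Pb\Big(\max_{k\le N}S_k\ge z\Big)\le\exp\big(-2z^2/(Nc^2)\big).
\]
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Epoch $k$ has at most $2n$ series. Given the past, the winning fraction in a series differs from its mean by more than $\omega_k$ with probability at most $2e^{-2(L+K-k)}$. These probabilities sum to at most $5ne^{-2L}\le\delta/3$. Assume from now on that no such deviation occurs.

\emph{Correctness.} By \eqref{eq:phi}, $\phi(2^{-k-1})\ge2\omega_k$. Hence $\phi(s)\le2\omega_k$ implies $s\le2^{-k-1}$.

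Suppose $x^*\in\cS$ at the start of epoch $k$. In step (i), a player who takes over is stronger than the champion it replaces. A player $i$ who fails to replace the champion $c$ has $\phi(r^*_i-r^*_c)\le2\omega_k$, so $\Delta_c\le\Delta_i+2^{-k-1}$. Thus the champion's gap never increases, and it is at most $2^{-k-1}$ after the turn of $x^*$.

In step (ii), $x^*$ is not removed, because its winning probability is at least $\frac12$. Every survivor $i$ has $\phi(r^*_c-r^*_i)\le2\omega_k$, so $\Delta_i\le\Delta_c+2^{-k-1}\le2^{-k}$. Induction on $k$ and $2^{-K}\le\epsilon$ give the first claim.

\emph{Regret.} In step (i) of epoch $1$, charge each series to the participant $i$ who is not champion after it. The other participant has gap at most $\Delta_i+1$, and no player is charged twice. In step (ii) the champion has gap at most $1$. So epoch $1$ costs at most
\[
2M_1\sum_i(1+\Delta_i)\le C(L+K)\Big(n+\sum_i\Delta_i\Big).
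\]
For $k\ge2$, let $n_k$ be the number of players $i\ne x^*$ with $\Delta_i\le2^{1-k}$. Epoch $k$ has at most $2n_k$ series, and each game costs at most $2^{1-k}$. The epoch therefore costs at most $Cn_k(L+K-k)2^k$.

We have $L+K\le C\log(T/\delta)$ and
\[
L+K\le\sum_{k=1}^K(L+K-k)2^k\le4L2^K\le8\sqrt{T/n}.
\]
Using $n_k\le n$ gives the bound with $\sqrt{nT}$. The other bound follows from $\sum_kn_k2^k\le4\sum_{i\ne x^*}1/\Delta_i$ and $n\le\sum_{i\ne x^*}(\Delta_i+1/\Delta_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Let $m=|\cS|$. Initially $d_i=m\alpha$, so $H=\alpha$. Since $\sum_iu_i=1$ and $mu_i\ge e^{-\gamma}$,
\[
\Phi_1=-\sum_i\log(mu_i)\le n\gamma.
\]

A game with $x\ne y$ multiplies $d_x$ by $1-\beta g$ and $d_y$ by $1+\beta g$. Condition~\ref{cond} gives $\beta\le1/160$, and $|g|\le1$. So the distances stay positive, and $\Phi$ changes by
\[
-\frac\beta\alpha Y_t-\log(1-\beta^2g^2)\le-\frac\beta\alpha Y_t+2\beta^2.
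\]
If $x=y$, then $Y_t=0$ and nothing changes, so the same upper bound holds.

Now consider a move of the ceiling. We have
\[
\frac{\partial H}{\partial\nu}=\sum_iq_i^2\in(0,1],\qquad\frac{\partial\Phi}{\partial\nu}=\frac1\alpha-\frac1H.
\]
The ceiling is lowered only when $\min_id_i\ge H>\alpha$, so the distances stay positive. A move has length $\zeta\alpha/2$ and starts with $|H-\alpha|>\zeta\alpha$. Throughout the move, $H-\alpha$ therefore keeps its sign and has absolute value at least $\zeta\alpha/2$. It follows that $\Phi$ decreases at rate at least
\[
\frac1\alpha\cdot\frac{\zeta/2}{1+\zeta/2}\ge\frac{2\zeta}{5\alpha}.
\]
Each move thus lowers $\Phi$ by at least $\zeta^2/5$. Since $\Phi\ge0$, the loop terminates, and then $|H-\alpha|\le\zeta\alpha$.

Summing all changes gives
\[
\frac\beta\alpha\sum_{s\le t}Y_s+\Phi_{t+1}+\frac{\zeta^2}5N_t\le n\gamma+2\beta^2T=3n\gamma.
\]
Multiplying by $2/\beta$ completes the proof.
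\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
We drop the index $t$ and use $\zeta\le1/10$ throughout. For $i\ne j$, let $g_{ij}$ be the residual when the ordered pair is $(i,j)$. Note that $r_i-r_j=d_j-d_i$.

\emph{Step 1: one pair.} We claim that, for either outcome,
\begin{equation}\label{eq:pair}
\phi(d_j-d_i)+(1-2\zeta)v_ig_{ij}^2\le(1+2\zeta)\frac{d_j}4.
\end{equation}
Let $s=|d_j-d_i|$. Then $|g_{ij}|\le\frac12+\phi(s)$ and $\phi(s)\le\frac12$, so $g_{ij}^2\le\frac14+\frac32\phi(s)$. Also $v_i\le\min\{d_i,\zeta\}$, because $u_i\le1$ and the round is regular. The left side of \eqref{eq:pair} is thus at most
\begin{equation}\label{eq:mid}
\phi(d_j-d_i)+\tfrac32\zeta\phi(s)+(1-2\zeta)\frac{v_i}4.
\end{equation}
If $d_j\ge d_i$, then by \eqref{eq:phi} this is at most $(1+\frac32\zeta)s/4+d_i/4\le(1+2\zeta)d_j/4$.

If $d_j<d_i$, put $s_0=\min\{s,\zeta\}$. Then $v_i\le d_j+s_0$, and \eqref{eq:phi} gives
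\[
(1-\tfrac32\zeta)\phi(s)\ge(1-\tfrac32\zeta)(1-\zeta^2/12)\frac{s_0}4\ge(1-2\zeta)\frac{s_0}4.
\]
So \eqref{eq:mid} is at most $(1-2\zeta)(v_i-s_0)/4\le d_j/4$. This proves \eqref{eq:pair}.

\emph{Step 2: averaging over pairs.} The pairs $(i,j)$ and $(j,i)$ are equally likely, and $g_{ji}$ has the law of $-g_{ij}$. Moreover $q_iv_i=Hu_i$ and $(v_i-v_j)^2\le v_i^2+v_j^2$. With sums over ordered pairs, we get
\[
\E Y=2H\sum_{i\ne j}u_iq_j\Big(\frac{a_{ij}}4-\phi(d_j-d_i)\Big),\qquad
\E Y^2\le2H\sum_{i\ne j}u_iq_jv_i\,\E g_{ij}^2.
\]
For each $i$ we have $\sum_{j\ne i}q_jd_j\le(n-1)H$ and $a_{ii}=0$. Hence \eqref{eq:pair} yields
\[
\E\big[-Y+(1-2\zeta)Y^2\big]\le\frac H2\Big[(1+2\zeta)(n-1)H-\sum_{i,j}u_iq_ja_{ij}\Big].
\]
By the definition of $u$ and Condition~\ref{cond},
\[
\sum_{i,j}u_iq_ja_{ij}\ge b-2e^{-\gamma}\max_{i,j}|a_{ij}|\ge b-2\sqrt{n/T}.
\]
Now use $b\ge0$, $|H-\alpha|\le\zeta\alpha$ and $(1+\zeta)^2(1+2\zeta)\le1+5\zeta$. These give
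\begin{equation}\label{eq:drift}
\lambda\,\E\big[-Y+(1-2\zeta)Y^2\big]\le\psi.
\end{equation}

\emph{Step 3: the exponential moment.} For $|z|<3$ we have $e^z\le1+z+\frac{z^2}{2(1-|z|/3)}$. In a regular round $|Y|\le\zeta$, so $|\lambda Y|\le2\zeta$. Since $\frac{1-3\zeta}{1-2\zeta/3}\le1-2\zeta$,
\[
e^{-\lambda Y}\le1+\lambda\big[-Y+(1-2\zeta)Y^2\big].
\]
By \eqref{eq:drift}, $\E e^{-\lambda Y}\le1+\psi\le e^\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:elo}]
Put
\[
A=\sqrt{(n-1)T\Lambda}=(n-1)\alpha T=\Lambda/\alpha,\qquad W=2A+10\sqrt{nT\gamma}.
\]
Note that $10\zeta A\le\sqrt{nT}$.

Let $I_s$ indicate that round $s$ is regular. It is determined by the earlier rounds. By Lemma~\ref{lem:mgf}, the process $\exp\big(\sum_{s\le t}I_s(-\lambda Y_s-\psi_s)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/3$ it stays below $e^\Lambda$ for all $t\le T$. We work on this event.

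Suppose that rounds $1,\dots,t$ are regular, where $0\le t\le T$. Then $\sum_{s\le t}(-\lambda Y_s-\psi_s)\le\Lambda$. Multiply by $2/(\lambda\alpha)$ and use $2/\lambda\le1+5\zeta$ to obtain
\[
(1-\zeta)\sum_{s\le t}b_s-\frac2\alpha\sum_{s\le t}Y_s\le2(1+5\zeta)A+3\sqrt{nT}\le2A+4\sqrt{nT}.
\]
Adding the inequality of Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:master}
(1-\zeta)\sum_{s\le t}b_s+\frac2\beta\Big(\Phi_{t+1}+\frac{\zeta^2}5N_t\Big)\le W.
\end{equation}
All terms on the left are nonnegative, so $2\Phi_{t+1}\le\beta W$.

We have $z\le2h(z)+2$ for all $z>0$. We also have $\alpha W\le2\Lambda+15\sqrt{\Lambda\gamma}$ and $\alpha\le\beta\Lambda$. Therefore, at the start of round $t+1$,
\[
v_i\le\alpha(2\Phi_{t+1}+2)\le\beta\big(4\Lambda+15\sqrt{\Lambda\gamma}\big)\le16\beta\sqrt{\Lambda(\Lambda+\gamma)}\le\zeta.
\]
The third inequality is Cauchy--Schwarz, and the last is the bound on $T$ in Condition~\ref{cond}. So round $t+1$ is regular. By induction from $t=0$, every round is regular and \eqref{eq:master} holds at $t=T$. In particular,
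\[
N_T\le250\Lambda\beta W\le Cn\Lambda(\Lambda+\gamma).
\]

Finally, let $X_t=\frac12(a^t_{x^*x_t}+a^t_{x^*y_t})$. Then $X_t\in[0,2]$ and $\E_tX_t=b_t$. By convexity,
\[
\E_te^{\zeta X_t/2}\le1+(e^\zeta-1)b_t/2\le e^{\zeta(1+\zeta)b_t/2}.
\]
A second use of Ville's inequality gives $\sum_tX_t\le(1+\zeta)\sum_tb_t+2\Lambda/\zeta$ with probability at least $1-\delta/3$. Condition~\ref{cond} gives $2\Lambda/\zeta=20\Lambda^{3/2}\le\sqrt T/8$. On both events,
\[
\sum_tX_t\le(1+3\zeta)W+\frac{\sqrt T}8\le2A+0.6\sqrt{nT}+13\sqrt{nT\gamma}+\frac{\sqrt T}8\le2A+14\sqrt{nT\gamma}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assumption on $T$ gives $\epsilon<1$. Condition on an outcome of screening for which the conclusions of Lemma~\ref{lem:screen} hold.

We check Condition~\ref{cond} with $\gamma=\log L$. The player $x^*$ lies in $\cS$ and is a Condorcet winner. For $x,y\in\cS$, \eqref{eq:phi} gives
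\[
|a_{xy}|\le|r^*_x-r^*_y|\le\epsilon=e^\gamma\sqrt{n/T}.
\]
The bound on $T$ holds because $\gamma\Lambda^2(\Lambda+\gamma)\le2L^4$. So Lemma~\ref{lem:elo} applies, and the total failure probability is at most $\delta$.

By \eqref{eq:phi}, $\Delta_i\le a_{x^*i}+\epsilon^3/12$ for $i\in\cS$. Also $T\epsilon^3=\sqrt{nT}\cdot nL^3/T\le\sqrt{nT}$. The regret of the rating phase is therefore at most
\[
2\sqrt{(n-1)T\Lambda}+15\sqrt{nT\log L}\le2\sqrt{(n-1)T\log(1/\delta)}+18\sqrt{nT\log L}.
\]
Adding the cost of screening proves the first regret bound.

If $\Delta>\epsilon$, then $\cS=\{x^*\}$ and the rating phase has no regret. The second regret bound then follows from Lemma~\ref{lem:screen}.

The algorithm stores only $\cS$, the ratings, the tree of partial sums and $O(1)$ further numbers. Each game takes $O(\log n)$ time. Each of the $N_T\le CnL^2$ moves of the ceiling takes $O(n)$ time.
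\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\[
\xi=\frac1{\Lambda_0},\qquad s=\log\frac2\xi,\qquad z=\sqrt{\Lambda_0}-\sqrt s>0,\qquad N=\frac{2T}{(1-\xi)n},\qquad\rho=z\sqrt{8/N}.
\]
Let $\Pb_0$ be the law of the history when all ratings are zero. Let $U_i=\sum_t(\mathbf 1\{x_t=i\}+\mathbf 1\{y_t=i\})$. Since $\sum_iU_i=2T$, some player $i$ has $\E_0U_i\le2T/n$. Markov's inequality gives $\Pb_0(U_i\le N)\ge\xi$.

Let $\Pb_1$ be the law when $r^*_i=\rho$ and all other ratings are zero. This instance has $\Delta_{\max}=\rho\le2\sqrt{n\Lambda_0/T}$.

Let $k\le U_i$ be the number of games between $i$ and other players, and let $S$ be the wins minus the losses of $i$ in those games. Only these games contribute to the likelihood ratio. Since $2\sigma(\pm\rho)=e^{\pm\rho/2}/\cosh(\rho/2)$ and $\cosh y\le e^{y^2/2}$,
\[
\frac{d\Pb_1}{d\Pb_0}=\frac{e^{\rho S/2}}{\cosh^k(\rho/2)}\ge\exp\Big(\frac{\rho S}2-\frac{k\rho^2}8\Big).
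\]
Under $\Pb_0$, the successive results of these games can be read from a sequence of independent fair signs. Hoeffding's maximal inequality gives
\[
\Pb_0\big(k\le N,\ S\le-\sqrt{2Ns}\big)\le e^{-s}=\xi/2.
\]
So the event $G=\{U_i\le N,\ S>-\sqrt{2Ns}\}$ has $\Pb_0(G)\ge\xi/2=e^{-s}$. On $G$ the likelihood ratio is greater than $\exp(-2z\sqrt s-z^2)$. Hence
\[
\Pb_1(G)>e^{-(z+\sqrt s)^2}=\delta.
\]
In the second instance $R(T)=\rho(T-U_i/2)$. On $G$ this is at least
\[
\rho\Big(T-\frac N2\Big)=2z\sqrt{nT}\,\frac{1-\xi-1/n}{\sqrt{1-\xi}}\ge2z\sqrt{nT}\Big(1-\frac1n-\xi\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\delta=10/T$. Then $L\le2\log T$, so Theorem~\ref{thm:main} applies for large $T$. Its last two terms are at most $C\sqrt{nT\log\log T}+CnB\log T=o(\sqrt{nT\log T})$. This gives the upper bound. In Theorem~\ref{thm:lower} we have $\Lambda_0=(1-o(1))\log T$, and the hard instance has $\Delta_{\max}\le B$ for large $T$. This gives the lower bound.
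\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intr}]
With $\gamma=\log T$ we have $|a^t_{xy}|\le2\le\sqrt{nT}=e^\gamma\sqrt{n/T}$. Both $\gamma$ and $\Lambda$ are at most $\log(3T/\delta)$, so Condition~\ref{cond} holds. Dividing the bound of Lemma~\ref{lem:elo} by $4$ gives the claim.
\end{proof}

\end{document}
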